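# Larger groups can reveal more: Sanov exponents of anonymized tables

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider tables that are anonymized by shuffling one attribute within groups of $g$ rows. The posterior odds of a wrong population decay exponentially in the number of rows, at a rate $K_g$ given by Sanov's theorem. We ask whether enlarging the groups always lowers this rate. The Fisher information per row never increases with $g$, but we show that $K_g$ can: passing from size $g$ to size $3g/2$ may multiply it by a factor of order $\sqrt g$. We then measure the failure of monotonicity. The largest possible value of $K_{g+1}-K_g$ is of order exactly $1/g$, and no enlargement adds more than $1.18$ nats per row, whatever the populations and the alphabets. For local alternatives that one group size hides, a larger size restores at most one ninth of the cleartext exponent, and this constant is sharp.

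**Keywords** ABC · Anatomy · Broken samples · Large deviations · Permanents · Relative entropy

## 1 Introduction

Group based anonymization schemes, such as Anatomy (Xiao and Tao 2006), split a table into groups and shuffle the nonsensitive values within each group. Viscardi et al. (2021, Sect. 5.2) take such a table as the real data example for LDW-ABC, a form of Approximate Bayesian Computation (ABC) in which poor parameter proposals are weighted through Sanov's theorem. To apply that theorem, they conjecture that the shuffled rows are still i.i.d.

The conjecture fails unless the two attributes are independent (Proposition 1). The groups are i.i.d., however, so a table with groups of size $g$ does have a Sanov exponent $K_g$ per row. It is the rate at which a Bayesian analyst, or an attacker, rules out a wrong population. This raises a basic question: *does the exponent decrease when the groups are enlarged?*

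There are good reasons to expect so. The exponent cannot increase when groups are merged, and the Fisher information per row is nonincreasing in $g$. For populations with the same marginals, the i.i.d. conjecture would even make $gK_g$ nonincreasing. Nevertheless, the answer is negative. We prove the following.

1. There are populations for which groups of size about $3g/2$ have an exponent larger than that of groups of size $g$, by a factor at least of order $\sqrt g$ (Theorem 2).
2. For all populations, $K_{g+1}\le K_g+\log(2e)/(g+1)$, and $K_h<K_g+1.18$ for all $h\ge g$ (Theorem 1). Both bounds are attained up to a constant factor for every large $g$ (Theorem 3).
3. If a local alternative is hidden at size $g$, the largest share of its cleartext exponent that can reappear at size $xg$ is $(\langle x\rangle/x)^2$, where $\langle x\rangle$ is the distance from $x$ to the nearest integer. The maximum is $1/9$ (Theorem 4).

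**Related work** Bayesian learning from anatomized tables was studied by Kifer (2009) and Boreale et al. (2020). A single shuffled group is known in statistics as a broken sample (DeGroot and Goel 1980). Bai and Hsing (2005) and Jiao et al. (2025) determine when one large broken sample can be distinguished from a pair of independent samples. We instead compare group sizes at a fixed number of rows, for an arbitrary pair of populations. To our knowledge, this question has not been considered before.

A shuffled group is equivalent to a sum of i.i.d. vectors, and many information measures of such sums are monotone (Dembo et al. 2001; Artstein et al. 2004; Kagan et al. 2013). The closest result is that of Yu (2009): the divergence of a sum of i.i.d. counts from the Poisson law with the same mean, divided by the number of summands, is nonincreasing. For general sums no such statement is possible, since distinct laws can have the same convolution square (Lukacs 1970). Those classical examples do not apply here, because a shuffled group of any size identifies the population.

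Our examples use a move along a cycle that preserves the margins of a table, as in Diaconis and Sturmfels (1998). They were suggested by the periodic response of particles on a ring to a magnetic flux (Byers and Yang 1961). Our upper bound combines van der Waerden's bound with an inequality for permanental minors, which we derive from the inequalities of Alexandrov (1938) and Fenchel (1936).

**Structure of the paper** Section 2 defines the exponent and collects its elementary properties. Section 3 bounds its possible increase, and Sect. 4 constructs populations for which it does increase. Section 5 gives the sharp result for local alternatives. Section 6 lists what remains open. The proofs are in the Appendices.

## 2 Background on anonymized tables

Let $\mathcal S$ and $\mathcal R$ be finite sets of sensitive and nonsensitive values. A *population* is a distribution $P$ on $\mathcal S\times\mathcal R$, with marginals $P_S$ and $P_R$. A *pair* $(P,Q)$ consists of two populations with the same support. We think of $P$ as the truth and of $Q$ as a proposal. Logarithms are natural, and $D(\cdot\|\cdot)$ is the Kullback–Leibler divergence.

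We adopt the simulator of Viscardi et al. (2021), with groups of equal size formed without looking at the values. A group consists of $g$ rows $(S_i,R_i)$ drawn independently from $P$, and it is published after a uniformly random permutation of the $R_i$. The probability of publishing $(s_i,r_i)_{i\le g}$ is therefore

$$\frac1{g!}\operatorname{per}\big(P(s_i,r_j)\big)_{i,j\le g},\tag{1}$$

where $\operatorname{per}$ denotes the permanent. Each published row has law

$$\bar P_g=\tfrac1g P+\big(1-\tfrac1g\big)P_S\otimes P_R .$$

**Proposition 1 (Dependence of the rows)** *Let $g\ge2$. The published rows are i.i.d. if and only if $P=P_S\otimes P_R$.*

### 2.1 The Sanov exponent

Expression (1) depends only on the *margins* of the group, that is, on the counts of each sensitive value and of each nonsensitive value. The margins are thus sufficient. They are a sum of $g$ i.i.d. vectors, one for each original row, and we denote their law by $P^{*g}$.

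**Definition 1 (Sanov exponent)** The exponent of the pair $(P,Q)$ at group size $g$ is

$$K_g\triangleq\frac1g\,D(P^{*g}\|Q^{*g}).$$

In particular, $K_1=D(P\|Q)$ is the cleartext exponent.

If a table of $n$ rows comes from $P$, the posterior odds of $Q$ against $P$ are $e^{-n(K_g+o(1))}$ almost surely, by the law of large numbers. The same exponent governs ABC. Simulate a table from $Q$, and accept it if the type of its $n/g$ margins is within a tolerance $\epsilon$ of $P^{*g}$. By Sanov's theorem, the acceptance probability is $e^{-n(K_g+o(1))}$ as $n\to\infty$ and then $\epsilon\to0$.

Merging two groups adds their margins. Hence, by data processing,

$$(g+h)K_{g+h}\le gK_g+hK_h.\tag{2}$$

It follows that $K_h\le K_g$ whenever $g$ divides $h$.

**Remark 1 (Two monotone quantities)** Consider a smooth model with one-row score $u$, and let $\Sigma_g$ be the margins of the first $g$ rows. The Fisher information of a group is $I_g=g^2\operatorname{Var}E[u(S_1,R_1)\mid\Sigma_g]$. For $h\ge g$, conditioning a function of $\Sigma_g$ on $\Sigma_h$ multiplies its variance by at most $g/h$ (Dembo et al. 2001). Therefore $I_h/h\le I_g/g$.

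Treating the published rows as i.i.d. leads to the exponent $\bar K_g=D(\bar P_g\|\bar Q_g)$. If $P$ and $Q$ have the same marginals, then $\bar P_h=\frac gh\bar P_g+(1-\frac gh)P_S\otimes P_R$, and $\bar Q_h$ decomposes in the same way. Convexity gives $h\bar K_h\le g\bar K_g\le K_1$.

**Remark 2 (Full support)** Mix both $P$ and $Q$ with the uniform distribution, giving it weight $\delta$. The likelihood ratios stay bounded as $\delta\to0$, so each $K_g$ converges to its original value. Thus it suffices to prove Theorem 1 under full support, and the examples in Theorems 2 and 3 can be given full support.

## 3 A universal bound on the increase

Inequality (2) limits an increase of the exponent only in terms of $K_1$, which can be arbitrarily large. The following bound depends on neither the pair nor the alphabets. Its proof is in Appendix A.

**Theorem 1 (Upper bound)** *For every pair and every $g\ge1$,*

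$$K_{g+1}\le K_g+\frac{\log(2e)}{g+1}.\tag{3}$$

*Moreover, for every $h\ge g$,*

$$K_h\le K_g+\log(2e)\log2<K_g+1.18.\tag{4}$$

**Remark 3 (The role of shuffling)** General sums satisfy no bound of this kind. Take Bernoulli variables with parameter $\delta$ under one hypothesis and $1-\delta$ under the other, and add them modulo 2. Sums of two have divergence zero, while sums of three have a divergence that is unbounded as $\delta\to0$. The proof of Theorem 1 relies on the permanental form of (1).

## 4 Larger groups can reveal more

### 4.1 Cyclic populations

**Definition 2 (Cyclic pair)** Fix $\beta>0$. For large $g$, let $m=\lceil\beta\sqrt g\rceil$ and $\mathcal S=\mathcal R=\mathbb Z_m$. Draw $S$ uniformly and set $R=S+\xi$, where $\xi$ is an independent Bernoulli variable. In the *cyclic pair tuned to $g$*, the parameter of $\xi$ is $1/2$ under $P$ and $1/2+m/g$ under $Q$.

All marginals are uniform, so the two populations differ only in the link between the attributes.

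Call a row *moved* if $\xi=1$. Replacing one row $(s,s)$ by $(s,s+1)$, simultaneously for every $s$, creates $m$ moved rows and leaves the margins unchanged. In a group of size $g$, the proposal $Q$ moves on average exactly $m$ rows more than $P$, and the margins can hardly detect this. In a group of size $3g/2$ the excess is $3m/2$, which is visible modulo $m$. The next theorem makes this precise.

For $x\ge1$, let $w(x,\beta)=D(W_0\|W_x)$, where $W_t$ is the normal law with mean $t$ and variance $x/(4\beta^2)$, reduced modulo 1. Note that $w(x,\beta)>0$ unless $x$ is an integer.

**Theorem 2 (Cyclic pairs)** *Fix $\beta>0$ and $x\ge1$. Let $g\to\infty$ and $h/g\to x$. The cyclic pair tuned to $g$ satisfies:*

(a) $gK_1\to2\beta^2$;

(b) $gK_g\le(12\beta^3+o(1))/\sqrt g$;

(c) $\liminf hK_h\ge w(x,\beta)$.

*In particular, if $x$ is not an integer, there is $c>0$ such that $K_h\ge c\sqrt g\,K_g$ for all large $g$.*

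So groups of size $g$ retain a vanishing share of the cleartext exponent, while the larger groups retain a fixed share. The type of the published rows, which is the summary used by LDW-ABC, gives no sign of this in the exponent of the weights. By Remark 1, $\bar K_h\le K_1/h$, which understates $K_h$ by a factor at least of order $g$.

### 4.2 Consecutive group sizes

The exponents in Theorem 2 are small. By combining many copies of one cyclic pair, we obtain an increase of constant size, which accumulates at every step over a range of group sizes.

**Theorem 3 (Sharpness of the upper bound)** *There are constants $c>0$ and $g_0$ with the following property. For every $g\ge g_0$, some pair with uniform marginals satisfies*

$$K_{j+1}-K_j\ge\frac cg\qquad\text{for all } g\le j\le(1+c)g .$$

Summing over $j$ gives a total increase of at least $c^2$. Together with Theorem 1, this shows that, as $g\to\infty$,

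$$\sup_{(P,Q)}\,(K_{g+1}-K_g)=\Theta(1/g),\qquad \sup_{(P,Q)}\,\sup_{h\ge g}\,(K_h-K_g)=\Theta(1),$$

where the suprema include all finite alphabets.

**Remark 4 (Diversity)** The original Anatomy algorithm requires distinct sensitive values within each group. Our examples do not depend on repeated sensitive values. Attach to each sensitive value an independent uniform label from a set of size $L$. No exponent changes, and a group of size $h$ now has distinct sensitive values with probability at least $1-h^2/L$.

## 5 The largest share that can reappear

We now ask how much of a hidden exponent a larger group size can restore. We answer this exactly for the usual local alternatives, taken at the scale of one group.

**Definition 3 (Hidden local alternatives)** A sequence of pairs indexed by $g$, on arbitrary finite alphabets, is *local* if $\max|Q/P-1|\to0$ on the common support and $gK_1$ has a limit in $(0,\infty)$. It is *hidden* if $K_g/K_1\to0$.

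By Theorem 2, the cyclic pairs form a hidden local sequence. As $\beta\to\infty$, they turn out to be extremal.

**Theorem 4 (The one-ninth law)** *Let $h\ge g$ and $h/g\to x\in[1,\infty)$. Every hidden local sequence satisfies*

$$\limsup_{g\to\infty}\frac{K_h}{K_1}\le\Big(\frac{\langle x\rangle}{x}\Big)^2,\tag{5}$$

*and also*

$$\limsup_{g\to\infty}\ \sup_{j\ge g}\frac{K_j}{K_1}\le\frac19.\tag{6}$$

*The bound (5) is the best possible for every $x$, and so is (6).*

## 6 Conclusions and future research

Enlarging the groups of an anonymized table never increases the Fisher information per row, but it can make a poor proposal easier to rule out. We have determined the order of the largest additive increase of the exponent and, for local alternatives, the exact share that can reappear.

Three questions remain open. First, $\sqrt g$ is only a lower bound on the order of the largest ratio $K_h/K_g$. Second, our examples need large groups and alphabets, and we do not know the smallest $g$ for which $K_{g+1}>K_g$ is possible. In particular, we make no such claim for the groups of four used by Viscardi et al. (2021). Third, without the locality assumption, (2) gives only $1/2$ in place of $1/9$, and we do not know the sharp constant.

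## A Proofs

We use standard properties of the divergence (Polyanskiy and Wu 2025): data processing, the chain rule, Pinsker's inequality, and joint lower semicontinuity under weak convergence. We also use the variational bound

$$D(A\|B)\ge E_A\log f+1-E_Bf\qquad(f>0).\tag{7}$$

For a square matrix $M$, we write $M(i|j)$ for the matrix obtained by deleting row $i$ and column $j$. Two facts about permanents are needed.

**Theorem A.1 (Sinkhorn 1964; Egorychev 1981; Falikman 1981)** *A positive $h\times h$ matrix can be made doubly stochastic by multiplying its rows and columns by positive numbers. A doubly stochastic $h\times h$ matrix has permanent at least $h!/h^h$.*

**Lemma A.1** *If $B$ is a positive $h\times h$ matrix with $h\ge2$, then*

$$\prod_{i=1}^h\operatorname{per}B(i|i)\le(2\operatorname{per}B)^{h-1}.$$

The lemma is proved in Appendix B.

**Proof of Proposition 1** If $P$ is a product, shuffling does not change the law of the group. Conversely, suppose that the published rows are i.i.d. Their margins then have law $\bar P_g^{\,*g}$. Shuffling preserves margins, so this law equals $P^{*g}$. In terms of generating functions,

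$$\Big(\sum_{s,r}\bar P_g(s,r)y_sz_r\Big)^g=\Big(\sum_{s,r}P(s,r)y_sz_r\Big)^g$$

for all positive $y$ and $z$. Taking $g$-th roots gives $\bar P_g=P$. Since $g\ge2$, this means $P=P_S\otimes P_R$. □

**Proof of Theorem 1** By Remark 2 we may assume full support. Put $h=g+1$. Draw $h$ rows $(S_i,R_i)$ from $P$, and form the matrices $A=(P(S_i,R_j))$ and $B=(Q(S_i,R_j))$. The permanent is invariant under permutations of the columns. Hence (1) gives

$$hK_h=E\log\frac{\operatorname{per}A}{\operatorname{per}B},\qquad gK_g=E\log\frac{\operatorname{per}A(i|i)}{\operatorname{per}B(i|i)}\quad\text{for each }i.$$

With $\Phi(M)\triangleq g\log\operatorname{per}M-\sum_i\log\operatorname{per}M(i|i)$, it follows that

$$gh\,(K_h-K_g)=E\,\Phi(A)-E\,\Phi(B).\tag{8}$$

Lemma A.1 gives $\Phi(B)\ge-g\log2$.

To bound $E\,\Phi(A)$, let $\pi$ be an independent uniform permutation. Set $R'_{\pi(i)}=R_i$ and $A'=(P(S_i,R'_j))$. Given the published group $(S,R')$, the law of $\pi$ and the probability that $\pi(i)=j$ are

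$$\nu(\pi)=\frac{\prod_iA'_{i\pi(i)}}{\operatorname{per}A'},\qquad \mu_{ij}=\frac{A'_{ij}\operatorname{per}A'(i|j)}{\operatorname{per}A'}.$$

Substitution shows that $\Phi(A)=\log\nu(\pi)-\sum_i\log\mu_{i\pi(i)}$. Therefore

$$E[\Phi(A)\mid S,R']=\sum_{i,j}\mu_{ij}\log\frac{A'_{ij}}{\mu_{ij}}-\log\operatorname{per}A'.\tag{9}$$

Rescaling the rows and columns of $A'$ leaves $\mu$ unchanged. As $\mu$ is doubly stochastic, it also leaves the right side of (9) unchanged. By Theorem A.1 we may thus take $A'$ doubly stochastic. The sum in (9) is then nonpositive, because each row contributes minus a divergence. The remaining term is at most $\log(h^h/h!)\le h-1=g$.

So (8) is at most $g+g\log2$, which proves (3).

For $g\le h<2g$, summing (3) gives $K_h-K_g\le\log(2e)\log(h/g)$, and (4) follows. For larger $h$, write $h=jg+h'$ with $g\le h'<2g$. By (2), $hK_h\le jgK_g+h'K_{h'}$, so (4) holds again. □

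**Proof of Theorem 2** Put $\rho=2m/g$, and take $g$ large enough that $m\ge3$ and $\rho\le1/2$.

(a) We have $K_1=-\frac12\log(1-\rho^2)$, and $g\rho^2/2=2m^2/g\to2\beta^2$.

(b) In a group of size $g$, let $a_s$ and $b_s$ count the rows $(s,s)$ and $(s,s+1)$. Write $|a|$ and $|b|$ for their totals. Let $\mathsf p$ and $\mathsf q$ be the multinomial laws of $(a,b)$ under $P$ and $Q$.

The margins are $(a_s+b_s)_s$ and $(a_s+b_{s-1})_s$. Two count vectors have the same margins exactly when they differ by an integer multiple of $(-\mathbf 1,\mathbf 1)$. The count vectors with given margins therefore form a finite arithmetic progression. Let $\sigma$ send each term of a progression to the next one, and the last term to the first.

The map $\sigma$ is a bijection that preserves margins. So $\mathsf q\circ\sigma$ is a probability distribution under which the margins have law $Q^{*g}$. By data processing,

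$$gK_g\le E_{\mathsf p}\log\frac{\mathsf p(a,b)}{\mathsf q(\sigma(a,b))}.\tag{10}$$

If every $a_s\ge1$, then $\sigma(a,b)=(a-\mathbf 1,b+\mathbf 1)$, and the logarithm in (10) equals

$$Z\triangleq\sum_s\log\frac{b_s+1}{\max(a_s,1)}-(|a|-m)\log(1-\rho)-(|b|+m)\log(1+\rho).$$

The complementary event has probability at most $me^{-1/\rho}$. Every count vector has probability at least $(4m)^{-g}$ under both laws, so the logarithm in (10) is $O(g\log g)$ in absolute value. The same is true of $Z$. As $1/\rho$ is of order $\sqrt g$, we obtain $gK_g\le E_{\mathsf p}Z+o(1/g)$.

Under $\mathsf p$, every $a_s$ and every $b_s$ is distributed as $Y\sim\mathrm{Bin}(g,1/(2m))$. Hence

$$E_{\mathsf p}Z=m\,E\log\frac{Y+1}{\max(Y,1)}-\frac g2\big[(1-\rho)\log(1-\rho)+(1+\rho)\log(1+\rho)\big].$$

The bracket is at least $\rho^2$, and $g\rho^2/2=m\rho$. For the first term, we use

$$\log\frac{Y+1}{\max(Y,1)}\le\frac1{Y+1}+\frac3{(Y+1)(Y+2)}.$$

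This is trivial for $Y=0$, and for $Y\ge1$ the right side is at least $1/Y$. Shifting the index in the binomial sum gives $E\frac1{Y+1}\le\rho$ and $E\frac1{(Y+1)(Y+2)}\le\rho^2$. Therefore

$$E_{\mathsf p}Z\le m(\rho+3\rho^2)-m\rho=12m^3/g^2,$$

which proves (b).

(c) In a group of size $h$, we have $\sum_iR_i-\sum_iS_i\equiv|b|\pmod m$. So $(|b|-h/2)/m$, reduced modulo 1, is a function of the margins. The variable $|b|$ is binomial. By the central limit theorem, this function converges in law to $W_0$ under $P$ and to $W_x$ under $Q$. Data processing and lower semicontinuity give (c).

The last assertion follows from (b) and (c). □

**Proof of Theorem 3** Let $\kappa_1,\kappa_2,\dots$ be the exponents of the cyclic pair with $\beta=1$ tuned to a size $\ell$. Let $\Pi_t$ be a Poisson variable with mean $t$, and set $\psi(t)=E\,\kappa_{1+\Pi_t}$. Since $0\le\kappa_j\le\kappa_1$, the function $\psi$ is smooth, with

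$$\psi'(t)=E[\kappa_{2+\Pi_t}-\kappa_{1+\Pi_t}].$$

We first choose $\ell$ so that $\psi'$ is positive somewhere. Put $w=w(3/2,1)$ and fix $0<\eta<\min(w/6,1/2)$. For $\ell\le j\le(1+2\eta)\ell$, inequality (2) and Theorem 2 give

$$\ell\kappa_j\le\ell\kappa_\ell+2\eta\ell\kappa_1=4\eta+o(1)\qquad(\ell\to\infty).$$

For all other $j$ we have $\ell\kappa_j\le\ell\kappa_1=2+o(1)$. Theorem 2(c) holds along every sequence with $j/\ell\to3/2$, so $\ell\kappa_j\ge2w/3-o(1)$ uniformly for $|j-3\ell/2|\le\ell^{2/3}$. By Chebyshev's inequality for the Poisson law,

$$\limsup_{\ell\to\infty}\ell\,\psi((1+\eta)\ell)\le4\eta<\frac{2w}3\le\liminf_{\ell\to\infty}\ell\,\psi(3\ell/2).$$

Fix $\ell$ with $\psi((1+\eta)\ell)<\psi(3\ell/2)$. Then there are $t_0>0$ and $\gamma\in(0,1)$ such that $\psi'\ge\gamma$ on $[(1-\gamma)t_0,(1+\gamma)t_0]$.

Now let $g$ be large and put $N=\lceil g/t_0\rceil$. Define a new pair whose rows are $((U,S),(U,R))$, where $(S,R)$ comes from the fixed pair and $U$ is independent and uniform on $\{1,\dots,N\}$. Its marginals are uniform.

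The margins of a group reveal how many rows have each value of $U$. These numbers have the same law under both populations. Given them, the margins consist of $N$ independent sets of margins for the fixed pair. By the chain rule, the new exponents satisfy $jK_j=N\,E[J\kappa_J]$, where $J\sim\mathrm{Bin}(j,1/N)$ and the term $J=0$ is zero. Equivalently,

$$K_j=E\,\kappa_{1+J'},\qquad J'\sim\mathrm{Bin}(j-1,1/N).$$

Adding one Bernoulli trial gives

$$N(K_{j+1}-K_j)=E[\kappa_{2+J'}-\kappa_{1+J'}].$$

The total variation distance between $J'$ and a Poisson variable with the same mean is at most $j/N^2$. Hence the right side is $\psi'((j-1)/N)+O(1/g)$, uniformly for $j\le2g$.

For large $g$ and $g\le j\le(1+\gamma)g$, this quantity is at least $\gamma/2$. Since $N\le2g/t_0$, the theorem holds with $c=\min(\gamma,\gamma t_0/4)$. □

**Proof of Theorem 4** Let $gK_1\to\tau$. Put $P_\alpha=(1-\alpha)P+\alpha Q$ and $v=\sum(Q-P)^2/P$. Since $Q/P\to1$ uniformly, a Taylor expansion gives

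$$D(P_\alpha\|P_{\alpha'})=(1+o(1))(\alpha-\alpha')^2v/2,\tag{11}$$

uniformly in $\alpha,\alpha'\in[0,1]$. In particular, $hv\to2x\tau$.

For $0\le j\le h$, let $M_j$ be the law of the margins of $h$ independent rows, of which $j$ come from $Q$ and the others from $P$. We claim that

$$\max_{0\le j\le h}\big\|M_j-P_{j/h}^{*h}\big\|_1\to0.\tag{12}$$

Set $\alpha=j/h$ and $f=Q/P$. For independent rows $X_1,\dots,X_h$ from $P$, define

$$L=\binom hj^{-1}\sum_{|I|=j}\prod_{i\in I}f(X_i),\qquad L'=\prod_{i=1}^h\big(1-\alpha+\alpha f(X_i)\big).$$

These are the densities of two laws on $h$ rows, whose margins have laws $M_j$ and $P_\alpha^{*h}$. Since $Ef=1$ and $Ef^2=1+v$, we have $E L'^2=(1+\alpha^2v)^h$ and $E LL'=(1+\alpha v)^j$. If $I$ and $I'$ are independent uniform subsets of size $j$, then also

$$EL^2=E(1+v)^{|I\cap I'|}=\sum_{k=0}^j\binom jk^2\binom hk^{-1}v^k\le(1+\alpha v)^j.$$

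Using $t-t^2/2\le\log(1+t)\le t$ for $t\ge0$, we obtain

$$E(L-L')^2\le(1+\alpha^2v)^h-(1+\alpha v)^{\alpha h}\le e^{hv}hv^2/2\to0.$$

This proves (12).

The sequence is hidden, so $gK_g\to0$. By Pinsker's inequality, for $j\le h-g$,

$$\|M_{j+g}-M_j\|_1\le\|Q^{*g}-P^{*g}\|_1\to0.\tag{13}$$

Let $r$ be the remainder of $h$ modulo $g$, and let $i\in\{0,g\}$ be nearest to $r$. Then $|i-r|/h\to\langle x\rangle/x$. Write

$$A=P^{*h}=M_0,\quad B=Q^{*h}=M_h,\quad A'=P_{i/h}^{*h},\quad B'=P_{r/h}^{*h}.$$

A bounded number of applications of (13), followed by (12), gives $\|A-A'\|_1\to0$ and $\|B-B'\|_1\to0$. By data processing and (11),

$$D(A'\|B')\le h\,D(P_{i/h}\|P_{r/h})\to x\tau\,(\langle x\rangle/x)^2.\tag{14}$$

We transfer this bound to $D(A\|B)=hK_h$. Let $\Lambda=A/B$. Data processing for the $\chi^2$ divergence gives

$$E_A\Lambda\le\Big(\sum P^2/Q\Big)^h=\big(1+(1+o(1))v\big)^h\le C$$

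for a constant $C$. Fix $T>1$, and let $\Lambda_T$ be $\Lambda$ clipped to $[1/T,T]$. Then $\log\Lambda_T\ge\log\Lambda-\Lambda/T$ and $\Lambda_T\le\Lambda+1/T$. Both $\Lambda_T$ and $\log\Lambda_T$ are bounded, so (7) gives

$$D(A'\|B')\ge E_A\log\Lambda_T+1-E_B\Lambda_T-o(1)\ge hK_h-\frac{C+1}T-o(1).$$

Let $g\to\infty$ and then $T\to\infty$. Since $hK_1\to x\tau$, inequality (14) yields (5).

To prove (6), take any sequence $h\ge g$, and pass to a subsequence along which $h/g\to x\in[1,\infty]$. If $x$ is finite, the argument above applies, and $\langle x\rangle/x\le1/3$. If $x=\infty$, then (2) gives $K_h\le K_g+(g/h)K_1=o(K_1)$.

It remains to prove sharpness, which is trivial for integer $x$. Otherwise, by Theorem 2, the cyclic pairs form a hidden local sequence with

$$\liminf_{g\to\infty}\frac{K_h}{K_1}\ge\frac{w(x,\beta)}{2\beta^2x}.$$

Fix $0<\delta<\langle x\rangle$ and let $G=\{y:\langle y\rangle\le\delta\}$. As $\beta\to\infty$, we have $W_0(G)\to1$, while

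$$W_x(G)\le2\exp\big(-2\beta^2(\langle x\rangle-\delta)^2/x\big).$$

By data processing, $w(x,\beta)\ge-W_0(G)\log W_x(G)-\log2$. Hence

$$\liminf_{\beta\to\infty}\frac{w(x,\beta)}{2\beta^2x}\ge\frac{(\langle x\rangle-\delta)^2}{x^2}.$$

Letting $\delta\to0$ shows that (5) cannot be improved. The choice $x=3/2$ does the same for (6). □

## B An inequality for permanents

Let $c_{ij}=\operatorname{per}B(i|j)/\operatorname{per}B$. Laddha and Pittu (2025) show that $\operatorname{per}(c_{ij})\ge1/\operatorname{per}B$. Lemma A.1 goes in the opposite direction: it bounds each term of $\operatorname{per}(c_{ij})$ by $2^{h-1}/\operatorname{per}B$. We derive it from the following classical result.

**Theorem B.1 (Alexandrov 1938; see van Lint and Wilson 2001, Ch. 12)** *Fix $h-2$ positive rows of an $h\times h$ matrix, and let $F(x,y)$ be its permanent when the other two rows are $x$ and $y$. Then $F(x,y)^2\ge F(x,x)F(y,y)$ for positive $x$ and real $y$.*

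**Proof of Lemma A.1** The form $F$ is symmetric and bilinear. Let $x$ be positive, and let $y,z$ be nonnegative and nonzero. Apply Theorem B.1 to $x$ and $y/F(x,y)+z/F(x,z)$, and drop the nonnegative terms in $F(y,y)$ and $F(z,z)$. This gives Fenchel's inequality

$$F(x,x)F(y,z)\le2F(x,y)F(x,z).\tag{15}$$

Let $B_1,\dots,B_h$ be the rows of $B$, and let $e_i$ be the $i$-th unit vector. For $i\ne1$, define $F$ by fixing the rows other than $1$ and $i$, and divide it by $\operatorname{per}B$. Expansion along a row gives

$$F(B_i,B_1)=1,\quad F(B_i,B_i)=\sum_jB_{ij}c_{1j},\quad F(B_1,e_i)=c_{ii},\quad F(B_i,e_i)=c_{1i}.$$

So (15), with $x=B_i$, $y=B_1$ and $z=e_i$, reads

$$\sum_jB_{ij}c_{1j}\le\frac{2c_{1i}}{c_{ii}}.$$

For $i=1$, the left side equals $1=c_{11}/c_{11}$.

The permanent of a nonnegative matrix is at most the product of its row sums. Applying this to the matrix $(B_{ij}c_{1j})$, we obtain

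$$\operatorname{per}B\,\prod_jc_{1j}\le\prod_i\sum_jB_{ij}c_{1j}\le2^{h-1}\prod_i\frac{c_{1i}}{c_{ii}}.$$

Hence $\operatorname{per}B\,\prod_ic_{ii}\le2^{h-1}$, which is the statement of the lemma. □
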